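# A SHORT PROOF OF THE PLASKACZ–QUINCAMPOIX THEOREM ON THE DISCONTINUOUS MAYER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Mayer's problem with an arbitrary bounded terminal cost, for a locally Lipschitz differential inclusion with compact convex values and linear growth. Plaskacz and Quincampoix proved that its value function is both the supremum of the viscosity subsolutions and the infimum of the viscosity supersolutions of the Hamilton–Jacobi problem. We give a short, self-contained proof. It applies one elementary lemma to two compact sets, the reachable tube and the graph of a trajectory. Their result for closed viable state constraints follows.

*2020 Mathematics Subject Classification.* 49L25, 34A60, 35F21.

*Key words and phrases.* Mayer problem, discontinuous cost, Hamilton–Jacobi equation, reachable tube, state constraints.

## 1. Introduction

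Let $T>0$, let $g:\mathbb R^n\to\mathbb R$, and let $F$ be a set-valued map from $\mathbb R^n$ to itself. Mayer's problem asks for the infimum of $g(\xi(T))$ over the absolutely continuous solutions of

$$
\xi'(t)\in F(\xi(t))\ \text{ for a.e. } t\in[t_0,T],\qquad \xi(t_0)=x_0. \tag{1}
$$

Given a nonempty closed set $K\subset\mathbb R^n$ of state constraints, the value function is

$$
V_g^K(t_0,x_0)=\inf\{g(\xi(T)):\ \xi \text{ solves (1) and } \xi([t_0,T])\subset K\}. \tag{2}
$$

When $K=\mathbb R^n$ we write $V_g$. The associated Hamilton–Jacobi problem is

$$
\frac{\partial u}{\partial t}+H\Big(x,\frac{\partial u}{\partial x}\Big)=0\ \text{ in }(0,T)\times\mathbb R^n,\qquad u(T,\cdot)=g, \tag{3}
$$

where $H(x,q)=\min_{v\in F(x)}\langle v,q\rangle$.

Continuous value functions are covered by the theory of Crandall and Lions [6], extended to state constraints by Soner [13]. Semicontinuous ones were treated by Barron and Jensen [4] and Frankowska [8]. Plaskacz and Quincampoix [11, Theorem 3] characterized $V_g$ through (3) for every bounded $g$; see [12] for differential games. Their proof uses the viability and invariance theorems [1], Rockafellar's lemma on horizontal normals, Lipschitz approximation of the cost, the theory of Lipschitz viscosity solutions and its stability theorem, and the results of [8].

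Other routes to the required inequalities are known. One can show by dynamic programming that auxiliary value functions are sub- or supersolutions and then invoke a comparison theorem, as in the theory of envelope solutions and optimality principles [2], [14]. One can also construct trajectories directly from the differential inequalities [16].

Our aim is a proof that needs none of these tools. We never establish an equation or a continuity property for a value function, and we never build a trajectory from a supersolution. Instead we fix the initial point and work on two compact sets: the reachable tube and the graph of one trajectory. A single penalized minimization gives both inequalities, and two-valued functions attached to the same sets show that they are sharp. The only theorems quoted are Peano's existence theorem, the Arzelà–Ascoli theorem, Gronwall's inequality and the separation theorem for convex sets.

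The ingredients have predecessors, and our contribution is their arrangement. The penalization is the doubling of variables of [6], with an exponential weight familiar from extremal aiming [9]. Lemma 4(ii) below is a special case of the comparison principle. For constant $F$ the tube is a truncated cone, and minimization over cones underlies the mean value inequalities of Subbotin [15] and Clarke and Ledyaev [5]; see also [10]. Characteristic functions of invariant sets are used as viscosity sub- or supersolutions in, for instance, [3]. The terminal values of our two-valued functions are the auxiliary costs in Step 2 of the proof in [11].

We assume throughout:

**(H)** $|g|\le M$ for some $M>0$. The map $F$ has nonempty compact convex values, is Lipschitz on bounded sets for the Hausdorff distance, and satisfies $|v|\le c(1+|x|)$ for all $v\in F(x)$ and some constant $c$.

This covers the hypothesis (H1) of [11].

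## 2. The unconstrained problem

### 2.1. Definitions and elementary facts

Put $Q=(0,T]\times\mathbb R^n$. Along with $H$ we use

$$
H^*(x,q)=-H(x,-q)=\max_{v\in F(x)}\langle v,q\rangle .
$$

The letter $G$ stands for either $H$ or $H^*$. If $F$ is $L$-Lipschitz on a set containing $x$ and $y$, then

$$
|G(x,q)-G(y,q)|\le L\,|q|\,|x-y|. \tag{4}
$$

For a function $u$ on $Q$ and an interior point $z$, the subdifferential $\partial_-u(z)$ is the set of $p=(p_t,p_x)\in\mathbb R\times\mathbb R^n$ such that

$$
u(z')\ge u(z)+\langle p,z'-z\rangle+o(|z'-z|)\quad\text{as }z'\to z.
$$

The superdifferential is $\partial_+u(z)=-\partial_-(-u)(z)$.

A *$G$-supersolution* is a lower semicontinuous $u:Q\to\mathbb R$ such that $p_t+G(x,p_x)\le0$ whenever $0<t<T$ and $p\in\partial_-u(t,x)$. A *$G$-subsolution* is an upper semicontinuous $u:Q\to\mathbb R$ such that $p_t+G(x,p_x)\ge0$ whenever $0<t<T$ and $p\in\partial_+u(t,x)$. No growth condition is imposed. By these definitions,

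$$
\text{the map } u\mapsto-u \text{ exchanges $H$-subsolutions with $H^*$-supersolutions,}\\
\text{and $H$-supersolutions with $H^*$-subsolutions.} \tag{5}
$$

**Definition 1** ([11]). A function $u:Q\to\mathbb R$ is a *generalized solution* of (3) if, at every point of $Q$,

$$
\begin{aligned}
u&=\sup\{\phi:\ \phi\text{ is an $H$-subsolution and }\phi(T,\cdot)\le g\},\\
u&=\inf\{\psi:\ \psi\text{ is an $H$-supersolution and }\psi(T,\cdot)\ge g\}.
\end{aligned} \tag{6}
$$

The contingent cone $T_S(w)$ to a set $S$ at $w\in S$ consists of the vectors $\tau$ such that $w+h_j\tau_j\in S$ for some $h_j\downarrow0$ and $\tau_j\to\tau$. If a smooth function attains its minimum over $S$ at $w$, its derivative at $w$ in any such direction is nonnegative.

The following facts about trajectories are classical. We include their proofs for completeness.

**Lemma 2.** *Assume* (H) *and let $(t_0,x_0)\in Q$ with $t_0<T$.*

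(a) *Every $v\in F(x_0)$ is the right derivative at $t_0$ of a solution of* (1).

(b) *If $\xi$ solves* (1) *and $t_0\le s<T$, then the quotients $(\xi(s+h)-\xi(s))/h$ have a cluster point in $F(\xi(s))$ as $h\downarrow0$.*

(c) *The solutions of* (1) *form a compact subset of $C([t_0,T];\mathbb R^n)$.*

*Proof.* (a) Let $f(x)$ be the point of $F(x)$ nearest to $v$. Since this point is unique and $F$ is continuous, $f$ is continuous. It has linear growth, and $f(x_0)=v$. Peano's theorem gives a $C^1$ solution of $\xi'=f(\xi)$, $\xi(t_0)=x_0$, on $[t_0,T]$.

(b), (c) By Gronwall's inequality the solutions of (1) are uniformly bounded, hence uniformly Lipschitz. Let $\xi$ be a solution or a uniform limit of solutions. Then $\xi$ is Lipschitz and

$$
\langle \xi(s+h)-\xi(s),q\rangle\ge\int_s^{s+h}H(\xi(t),q)\,dt\qquad(q\in\mathbb R^n,\ t_0\le s<s+h\le T).
$$

So the difference quotients at $s$ are bounded, and each of their cluster points $v$ satisfies $\langle v,q\rangle\ge H(\xi(s),q)$ for all $q$. By separation, $v\in F(\xi(s))$. This proves (b). It also shows that $\xi$ solves (1), so (c) follows from the Arzelà–Ascoli theorem. □

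### 2.2. Characterization of the value function

**Theorem 3** (Plaskacz–Quincampoix). *Under* (H)*, the function $V_g:Q\to\mathbb R$ is the unique generalized solution of* (3).

Call a nonempty compact set $S\subset Q$ a *$G$-tube* if, for every $(s,y)\in S$ with $s<T$ and every $q\in\mathbb R^n$, there is $v\in\mathbb R^n$ such that

$$
(1,v)\in T_S(s,y)\quad\text{and}\quad\langle v,q\rangle\le G(y,q). \tag{7}
$$

**Lemma 4.** *Assume* (H) *and let $S$ be a $G$-tube.*

(i) *If $a\ge b$, the function equal to $a$ on $S$ and to $b$ on $Q\setminus S$ is a $G$-subsolution.*

(ii) *Every $G$-supersolution $u$ attains its minimum over $S$ at a point of the form $(T,y)$.*

*Proof.* (i) The function is upper semicontinuous. Off $S$ it is locally constant, and $G(\cdot,0)=0$. Let $p$ belong to its superdifferential at $(s,y)\in S$, where $s<T$. Since the function is constant on $S$, we have $\langle p,\tau\rangle\ge0$ for all $\tau\in T_S(s,y)$. Taking $v$ from (7) with $q=p_x$ gives

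$$
0\le p_t+\langle v,p_x\rangle\le p_t+G(y,p_x).
$$

(ii) Let $N$ be a compact neighbourhood of $S$ relative to $Q$, and let $L$ be a Lipschitz constant of $F$ on the projection of $N$ to $\mathbb R^n$. For $k\in\mathbb N$, $z=(t,x)\in N$ and $w=(s,y)\in S$, set

$$
\Phi_k(z,w)=u(z)+k\,e^{-2Ls}|w-z|^2+\frac{T-s}{k}.
$$

This function is lower semicontinuous, so it has a minimum point $(z_k,w_k)$ in $N\times S$. Comparison with the points $(w,w)$, $w\in S$, gives

$$
u(z_k)+k\,e^{-2LT}|w_k-z_k|^2\le\min_S u+\frac Tk .
$$

As $u$ is bounded below on $N$, we get $w_k-z_k\to0$. Along a subsequence, $z_k$ and $w_k$ converge to a point $\bar w\in S$, and $u(\bar w)\le\min_Su$ by lower semicontinuity. It remains to show that the time coordinate of $\bar w$ is $T$.

Suppose it is not. Then for some large $k$ the point $z=z_k=(t,x)$ is interior to $N$ in $\mathbb R^{n+1}$, and $w=w_k=(s,y)$ has $s<T$. Put

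$$
p=2k\,e^{-2Ls}(w-z).
$$

Since $z$ is a local minimum point of $\Phi_k(\cdot,w)$, we have $p\in\partial_-u(z)$. Hence $p_t+G(x,p_x)\le0$.

Now take $v$ from (7) with $q=p_x$. The smooth function $\Phi_k(z,\cdot)$ attains its minimum over $S$ at $w$, so its derivative in the direction $(1,v)$ is nonnegative. Using (7) and then (4), we obtain

$$
\begin{aligned}
0&\le p_t+\langle v,p_x\rangle-L\,|p|\,|w-z|-\frac1k\\
&\le p_t+G(y,p_x)-L\,|p|\,|w-z|-\frac1k\\
&\le p_t+G(x,p_x)-\frac1k\ \le\ -\frac1k ,
\end{aligned}
$$

a contradiction. □

*Proof of Theorem 3.* Uniqueness is immediate from (6). Fix $z_0=(t_0,x_0)\in Q$ and put $V=V_g(z_0)$. Let $\Gamma_\xi$ be the graph of a solution $\xi$ of (1), and let $R$ be the union of all these graphs. Then

$$
V=\inf\{g(y):(T,y)\in R\}\in[-M,M].
$$

If $t_0=T$, then $R=\Gamma_\xi=\{z_0\}$ is trivially both an $H$-tube and an $H^*$-tube. Let $t_0<T$. The set $R$ is nonempty and compact by Lemma 2(a), (c). Solutions can be concatenated, so Lemma 2(a) gives $(1,v)\in T_R(s,y)$ for *every* $v\in F(y)$, whenever $(s,y)\in R$ and $s<T$. For $\Gamma_\xi$, Lemma 2(b) gives the same inclusion for *some* $v\in F(y)$. In all cases, therefore,

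$$
R\text{ is an $H$-tube, and each }\Gamma_\xi\text{ is an $H^*$-tube.}
$$

*Step 1: the two inequalities.* Let $\psi$ be an $H$-supersolution with $\psi(T,\cdot)\ge g$. Lemma 4(ii) provides $(T,y)\in R$ such that

$$
\psi(z_0)\ge\psi(T,y)\ge g(y)\ge V .
$$

Let $\phi$ be an $H$-subsolution with $\phi(T,\cdot)\le g$. By (5), Lemma 4(ii) applies to $-\phi$ on each $\Gamma_\xi$, so

$$
\phi(z_0)\le\phi(T,\xi(T))\le g(\xi(T)).
$$

Taking the infimum over $\xi$ gives $\phi(z_0)\le V$.

*Step 2: sharpness.* Define

$$
\phi_R=\begin{cases}V&\text{on }R,\\-M&\text{on }Q\setminus R,\end{cases}
\qquad
\psi_\xi=\begin{cases}g(\xi(T))&\text{on }\Gamma_\xi,\\ M&\text{on }Q\setminus\Gamma_\xi.\end{cases}
$$

By Lemma 4(i), $\phi_R$ is an $H$-subsolution and $-\psi_\xi$ is an $H^*$-subsolution. Thus $\psi_\xi$ is an $H$-supersolution, by (5). Moreover,

$$
\phi_R(T,\cdot)\le g\le\psi_\xi(T,\cdot),\qquad \phi_R(z_0)=V=\inf_\xi\psi_\xi(z_0).
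$$

Together with Step 1, this proves both identities (6) at $z_0$. □

## 3. The problem with state constraints

The passage to constraints is the penalization of [11, Proposition 7], which we include to make the account complete. Let $d_K$ be the distance to $K$, and assume the viability condition

$$
\text{for each }(t_0,x_0)\in[0,T]\times K,\text{ some solution of (1) stays in }K. \tag{8}
$$

**Proposition 5.** *Assume* (H) *and* (8)*, with $K$ nonempty and closed. Then the problem*

$$
\begin{cases}
\dfrac{\partial U}{\partial t}+H\Big(x,\dfrac{\partial U}{\partial x}\Big)+d_K(x)\dfrac{\partial U}{\partial y}=0,\\[2mm]
U(T,x,y)=g(x)+(2M+1)\chi_{(0,\infty)}(y)
\end{cases} \tag{9}
$$

*has a unique generalized solution $U$ on $(0,T]\times\mathbb R^n\times\mathbb R$, and $V_g^K(t,x)=U(t,x,0)$ for all $(t,x)\in(0,T]\times K$.*

*Proof.* The map $(x,y)\mapsto F(x)\times\{d_K(x)\}$ and the terminal cost in (9) satisfy (H), with bound $3M+1$. By Theorem 3, their value function $U$ is the unique generalized solution of (9).

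A trajectory starting from $(t_0,x_0,0)$ with $x_0\in K$ ends with $y(T)=\int_{t_0}^Td_K(\xi(t))\,dt$. This number is zero exactly when $\xi$ stays in $K$. The cost is $g(\xi(T))\le M$ in that case, and at least $M+1$ otherwise. By (8) the first case occurs, so $U(t_0,x_0,0)=V_g^K(t_0,x_0)$. □

**Remarks.**

1. The system is autonomous, so $(0,T]$ may be replaced by $(-1,T]$ in Definition 1, Theorem 3 and Proposition 5. This covers the initial time $t_0=0$.

2. The proof of Theorem 3 shows that functions with at most two values suffice in (6), and that the supremum is always attained. The infimum is attained at a point if and only if the unconstrained Mayer problem from that point has an optimal trajectory.

3. Lemma 2 uses only the continuity of $F$, not its Lipschitz property, and Lemma 4 uses (4) only with $q$ a positive multiple of $y-x$. Theorem 3 therefore remains true if the Lipschitz requirement in (H) is replaced by continuity together with the one-sided Lipschitz condition (cf. [7])
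$$
H^*(y,y-x)-H^*(x,y-x)\le L|y-x|^2
$$
on each bounded set, for some $L\ge0$. Exchanging $x$ and $y$ gives the same inequality for $H$.
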